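# Out-of-distribution generalization for all unitaries from a few noisy product states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random product states are good training data for learning a unitary, but the number required grows with the size of the model and reaches $2^n$ for unrestricted $n$-qubit unitaries. Here we show that this growth disappears when the training states are made very noisy. Take $O(\log n)$ random product states and their spin-flipped partners, and depolarize every qubit to polarization $n^{-1/2}$. With high probability, the Haar risk is then at most $O(n\log n)$ times the training infidelity, simultaneously for all target and model unitaries. Even two noisy product states give a polynomial factor. We also prove lower bounds: for $2\le N\le n^{o(1)}$, the best factor attainable with $N$ product states is $n^{1+\Theta(1/N)\pm o(1)}$, and a constant factor requires exponentially many. Classical correlations remove this obstruction, as twelve explicit mixtures of product states achieve the factor $35$ for every $n$.

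## I. Introduction

In quantum dynamics learning, a model $V$ is fitted to a target unitary $U$ on a few inputs and is then expected to be accurate on others. Caro et al. [1] showed that the training inputs can be unentangled. The risk over random product states agrees with the risk over Haar-random states up to a factor of two, recently sharpened to the optimal $3/2$ [2].

These results compare expected risks. Passing to a finite training set requires a restriction on the model, and the guarantee of Ref. [1] uses about $T\log T$ states for a model with $T$ trainable gates. Some restriction is unavoidable, because fewer than $2^n$ pure states cannot determine an arbitrary unitary [3, 4].

Mixed states escape this counting argument. Two suitable mixed states determine any unitary [4, 5], as do $n+1$ mixed product states [4]. However, these identifiability results assume exactly zero training cost. Quantitative bounds for mixed inputs were obtained in Ref. [2] for the Hilbert–Schmidt loss, and they deteriorate as the purity decreases. Noise in the training states therefore appears to be a liability.

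In this article, we ask whether noise can instead take the place of the restriction on the model. That is, how well can a few noisy product states control the Haar risk of *every* unitary?

We find that $O(\log n)$ states from the product ensembles of Ref. [1] control it to within a factor $O(n\log n)$, once they are depolarized almost completely. A version of this guarantee needs only single-qubit measurements. The noise is necessary, and the factor is optimal up to logarithms among all product training sets of polylogarithmic size.

## II. Results

### A. Framework

Let $n\ge2$, $d=2^n$ and $W=V^\dagger U$. The risk over an ensemble $\mathcal P$ of pure states is $R_{\mathcal P}=1-\mathbb E_{\psi\sim\mathcal P}|\langle\psi|W|\psi\rangle|^2$. By Lemma 1 of Ref. [1], every locally scrambled ensemble satisfies

$$\tfrac12C_{\rm HST}\le R_{\mathcal P}\le C_{\rm HST},\qquad C_{\rm HST}:=1-\frac{|\operatorname{Tr}W|^2}{d^2}=\frac{d+1}{d}R_{{\rm Haar}_n}.\tag{1}$$

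This covers Haar-random states, random product states and the outputs of random circuits. It therefore suffices to control $C_{\rm HST}$.

For a training set $\mathcal D=(\rho_1,\dots,\rho_N)$ of density matrices, we use the cost

$$C_{\mathcal D}=1-\frac1N\sum_{j=1}^NF(U\rho_jU^\dagger,V\rho_jV^\dagger),\qquad F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2 .$$

For pure states, this is the training cost of Ref. [1].

**Definition 1** (Generalization factor). The *generalization factor* $\kappa(\mathcal D)\in(0,\infty]$ is the least $\kappa$ such that $C_{\rm HST}\le\kappa\,C_{\mathcal D}$ for all unitaries $U$ and $V$.

A bound on $\kappa$ has no additive error and makes no assumption about the target, the model or the optimizer. For example, the $2n$ states in which one qubit is $|0\rangle$ or $|+\rangle$ and the rest are maximally mixed have $\kappa\le2n$. We aim for a comparable factor with exponentially fewer states.

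For a pure product state with Bloch vectors $v_1,\dots,v_n$, its *noisy version* $\rho_+$ and *flipped partner* $\rho_-$ at polarization $\lambda$ are

$$\rho_\pm=\bigotimes_{i=1}^n\frac{\mathbb 1\pm\lambda\,v_i\cdot\sigma_i}{2}.\tag{2}$$

We write ${\rm Haar}_1^{\otimes n}$ and ${\rm Stab}_1^{\otimes n}$ for products of Haar-random and of random stabilizer single-qubit states. Throughout, $c$ and $K$ denote positive universal constants.

### B. Analytical Results

We first give the generalization guarantee, then the lower bounds, and finally the effect of correlations. The proofs are in Appendix B.

#### 1. Generalization from Noisy Product States

**Theorem 1** (A few noisy product states control every unitary). *Let $\delta\in(0,1)$ and $M\ge2$. Draw $M$ product states independently from $\mathcal Q$, and let $\mathcal D$ consist of their noisy versions and flipped partners at $\lambda=n^{-1/2}$. Each of the following holds with probability at least $1-\delta$.*

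*(a) If $\mathcal Q={\rm Haar}_1^{\otimes n}$, then*
$$\kappa(\mathcal D)\le K\,n\log n\;(n/\delta)^{K/M}.$$

*(b) If $\mathcal Q={\rm Stab}_1^{\otimes n}$ and $M\ge K\log(n/\delta)$, then $\kappa(\mathcal D)\le K\,n\log n$.*

*At $\lambda=1/n$, the flipped partners can be omitted and both bounds hold with an additional factor $n$.*

Thus $O(\log n)$ states from either ensemble give $R_{\mathcal P}\le O(n\log n)\,C_{\mathcal D}$ for all $U$, $V$ and all locally scrambled $\mathcal P$. By the last sentence of the theorem, two noisy Haar-random product states already give a polynomial factor. One state never suffices, since it commutes with a nontrivial unitary.

Mixed-state fidelities are hard to measure, but the guarantee transfers to the local cost of Ref. [1]. Let $\bigotimes_i|\psi_i^{(j)}\rangle$ be the pure state whose noisy version is $\rho_j$, and set

$$C^L_{\mathcal D}=1-\frac1{nN}\sum_{j=1}^N\sum_{i=1}^n\operatorname{Tr}\!\big[W\rho_jW^\dagger\,\big(|\psi_i^{(j)}\rangle\langle\psi_i^{(j)}|\otimes\mathbb 1_{\bar i}\big)\big].$$

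When $V=U$, this equals the noise floor $(1-\lambda)/2$.

**Corollary 1** (Generalization via a local cost). *For the training sets of Theorem 1 with $\lambda=n^{-1/2}$, all unitaries $U,V$ and all locally scrambled $\mathcal P$,*
$$R_{\mathcal P}\le4\sqrt n\,\kappa(\mathcal D)\Big(C^L_{\mathcal D}-\frac{1-\lambda}2\Big).$$

#### 2. Limits of Product-State Training

The next result allows arbitrary product density matrices, whose Bloch vectors may vary freely between qubits and between states.

**Theorem 2** (Lower bounds). *Every training set $\mathcal D$ of $N$ product density matrices satisfies:*

*(a) $\kappa(\mathcal D)\ge c\,n^{1+2/(3N)}/(N^3\log n)$.*

*(b) $\kappa(\mathcal D)\ge\frac1{20}\sqrt{n/\ln(4N)}$.*

*(c) $\kappa(\mathcal D)\ge e^{n\lambda^2/4}/(4N)$, if all single-qubit Bloch vectors have length at least $\lambda$.*

Part (c) shows that the noise is essential. With a common polarization $\lambda$, polynomial $N$ and $\kappa$ force $\lambda=O(\sqrt{\log n/n})$. Part (b) shows that a constant factor requires $N=2^{\Omega(n)}$. Part (a), combined with Theorem 1 (repeating one state if $N$ is odd), gives the following.

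**Corollary 2** (Optimal factor for few product states). *For $2\le N\le n^{o(1)}$, the infimum $\kappa^*$ of $\kappa(\mathcal D)$ over sets of $N$ product density matrices obeys*
$$n^{1+2/(3N)-o(1)}\le\kappa^*\le n^{1+K/N+o(1)}.$$

#### 3. Generalization from Classically Correlated States

The dependence on $n$ can be removed without entanglement.

**Theorem 3** (Dimension-free generalization from separable states). *For $b\ge1$ and $n\ge2b$, there is an explicit set of $3\cdot4^b$ mixtures of product stabilizer states with*
$$\frac1{\kappa(\mathcal D)}\ge1-\frac13\Big(\sqrt{1-2^{-b}}+\sqrt{2^{1-b}}\Big)^2.$$
*In particular, twelve states give $\kappa<35$, and the bound on $\kappa$ tends to $3/2$ as $b\to\infty$. No separable training set has $\kappa<3/2$. For $n\ge4$, two mixtures of product stabilizer states achieve $\kappa<2400$.*

## III. Discussion

Our results show that the need to restrict the model in Ref. [1] comes from the purity of the training states. The states in Eq. (2) are high-temperature Gibbs states of non-interacting spins. Up to normalization, the excess local cost is the average work that $W$ performs on them. Corollary 1 therefore says that a unitary doing almost no work on $O(\log n)$ such states is close to the identity, whatever its circuit complexity.

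There is no conflict with the purity penalty of Ref. [2]. Our noisy states have purity at most $e/d$, so their Hilbert–Schmidt loss is always exponentially small. Their infidelity and local cost retain an inverse-polynomial signal.

We count distinct training states, and many copies of each are still needed. For $\kappa=O(n\log n)$, Corollary 1 and Hoeffding's inequality show that $O(n^3\log^2n/\epsilon^2)$ shots evaluate the risk bound to accuracy $\epsilon$. We make no claim about the difficulty of minimizing the cost. It also remains open whether $\operatorname{poly}(n)$ product states can achieve $\kappa\le n^{1-c}$. In that regime, we only exclude factors below order $\sqrt{n/\log n}$.

## IV. Methods

We first express $\kappa$ through the spectral gap of a quadratic form on traceless operators. Theorem 1 then becomes a statement about quantum expanders built from product unitaries. Direct matrix concentration, in the spirit of Alon and Roichman [6], would need order $n$ training states, because the operator space has dimension $4^n$.

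Our main technical step, Lemma B.1, shows that it suffices to check the gap on operators supported on at most four qubits. We conjugate the Hamiltonian of one training state by a short random word in the evolutions generated by all of them. The resulting local axes are nearly uncorrelated in pairs and quadruples, and the fourth moment method [7] then applies to operators of any weight. The idea of obtaining expansion from the conjugates of a few generators comes from Alon, Lubotzky and Wigderson [8].

For Theorem 2, we construct operators that nearly commute with every training state. Part (b) uses the standard chain-rule bound for Bayesian prediction [9]. Theorem 3 uses a ping-pong argument on Pauli strings, in the tradition of Margulis expanders and their quantum versions [10]. Shallow quantum expanders were recently constructed in Ref. [11]. Our application requires generators that are diagonal in product bases.

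---

# Supplementary Material

## Appendix A: Preliminaries

We equip operators with the inner product $\langle A,B\rangle=\operatorname{Tr}[A^\dagger B]/d$ and its norm $\|A\|$, so that Pauli strings are orthonormal. We write $\|\cdot\|_F$ for the unnormalized Frobenius norm and $\operatorname{Ad}_u(A)=uAu^\dagger$. Define

$$q_\rho(A)=\tfrac12\|[\sqrt\rho,A]\|_F^2,\qquad q_{\mathcal D}=\frac1N\sum_jq_{\rho_j},\qquad\gamma(\mathcal D)=\min_{\operatorname{Tr}A=0,\ \|A\|=1}q_{\mathcal D}(A).$$

For Hermitian $A$, $q_\rho(A)$ is the Wigner–Yanase skew information. We use three elementary facts.

- The function $\sqrt{q_\rho}$ is a seminorm that vanishes on $\mathbb 1$.
- For Hermitian $A$, $q_\rho(A)\le\operatorname{Tr}[\rho A^2]$. In particular, $\gamma\le1$.
- If $\rho$ is a product state, $q_\rho(A)$ depends only on its factors in the support of $A$.

**Lemma A.1.** *We have $1/(2\gamma(\mathcal D))\le\kappa(\mathcal D)\le1/\gamma(\mathcal D)$.*

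*Proof.* Let $a=\operatorname{Tr}[\sqrt\rho\sqrt\sigma]$. Hölder's inequality gives
$$a\le\|\sqrt\rho\sqrt\sigma\|_1\le\|\rho^{1/4}\|_4\,\|\rho^{1/4}\sigma^{1/4}\|_F\,\|\sigma^{1/4}\|_4=\sqrt a .$$
Hence $1-a\le1-F(\rho,\sigma)\le2(1-a)$. For $\sigma=W\rho W^\dagger$ we have $1-a=q_\rho(W)$, so
$$q_{\mathcal D}(W)\le C_{\mathcal D}\le2q_{\mathcal D}(W).$$
Since $C_{\rm HST}$ is the squared norm of the traceless part of $W$, we obtain $\kappa\le1/\gamma$.

Both $q_{\mathcal D}$ and $\|\cdot\|^2$ are additive over Hermitian and anti-Hermitian parts, so $\gamma$ is attained at a Hermitian $A$. Taking $W=e^{i\epsilon A}$ with $\epsilon\to0$ gives the other bound. ∎

## Appendix B: Analytical Results

### 1. From Four Qubits to $n$ Qubits

For $S\subseteq\{1,\dots,n\}$, let $\mathcal H_S\cong(\mathbb C^3)^{\otimes S}$ be the span of the Pauli strings with support exactly $S$. These spaces are orthogonal and invariant under conjugation by product unitaries. Those with $S\neq\emptyset$ span the traceless operators.

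For a unit vector $v\in\mathbb R^3$, the superoperator $t_i(v)=\frac12[v\cdot\sigma_i,\,\cdot\,]$ is self-adjoint with eigenvalues $0,\pm1$. On $\mathcal H_S$ it vanishes if $i\notin S$. If $i\in S$, its square acts as $1-vv^{\mathsf T}$ on the $i$th factor. These superoperators commute at different sites.

A *field* is an operator $H=\sum_iv_i\cdot\sigma_i$ with unit vectors $v_i$. Let $E_H$ be the orthogonal projection onto the operators commuting with $H$, that is, onto the kernel of $J_H=\sum_it_i(v_i)$. Since $J_H$ has integer spectrum, $E_H$ is the average of $\operatorname{Ad}_{e^{i\alpha H}}$ over $\alpha\in[0,\pi]$.

Given fields $H_j=\sum_iv_{ij}\cdot\sigma_i$ for $j=1,\dots,M$, put $\mathcal E=\frac1M\sum_jE_{H_j}$. Then $0\le\mathcal E\le1$.

**Lemma B.1.** *Suppose that $1-\mathcal E\ge g>0$ on every $\mathcal H_S$ with $1\le|S|\le4$. Then, on all traceless operators,*
$$1-\mathcal E\ge\frac{g^2}{216\ln(12n^2/g)}.$$

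*Proof.* We begin with a scalar inequality. For $x\in\{0,\pm1\}^w$, let $J=\sum_ix_i$ and $Q=\sum_ix_i^2$. Let $P_k$ be the sum of $x_{i_1}\cdots x_{i_k}$ over ordered tuples of distinct indices. Newton's identities give
$$P_2=J^2-Q,\qquad P_4=J^4-6QJ^2+(3Q^2+8J^2-6Q).$$
The bracket is nonnegative. This is clear for $Q=0$ and $Q\ge2$, while $Q=1$ forces $J^2=1$. Thus $J^4\le P_4+6wJ^2$, and

$$\mathbf 1[J\ne0]\ge1-\Big(1-\frac{J^2}{6w}\Big)^2\ge\frac{Q+P_2}{6w}-\frac{P_4}{36w^2}.\tag{3}$$

Next we construct a random field. A *step* is a unitary $e^{i\alpha H_j}$, with $j$ and $\alpha\in[0,\pi]$ uniformly random. Let $u$ be a product of $L=\lceil g^{-1}\ln(12n^2/g)\rceil$ independent steps, so that $\mathbb E\operatorname{Ad}_u=\mathcal E^L$. Let $s=e^{i\alpha H_j}$ be a further independent step, and write
$$\tilde H=uH_ju^\dagger=\sum_im_i\cdot\sigma_i .$$
Set $\eta=(1-g)^L\le g/(12n^2)$.

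For $1\le|I|\le4$, the operator $\mathbb E\bigotimes_{i\in I}m_i\cdot\sigma_i$ is $\mathcal E^L$ applied to an average of unit vectors in $\mathcal H_I$. Its norm is therefore at most $\eta$, and its Pauli coefficients have absolute sum at most $3^{|I|/2}\eta$. Since $t_i(v)$ is linear in $v$,

$$\Big\|\mathbb E\prod_{i\in I}t_i(m_i)\Big\|_{\rm op}\le3^{|I|/2}\eta.\tag{4}$$

The hypothesis for $S=\{i\}$ says that $\frac1M\sum_j(1-v_{ij}v_{ij}^{\mathsf T})\ge g$. Rotations preserve this inequality, so

$$\mathbb E\,t_i(m_i)^2\ge g\quad\text{on }\mathcal H_S\text{ whenever }i\in S.\tag{5}$$

Now fix any $S$ of size $w\ge1$. For each realization of $\tilde H$, the superoperators $t_i(m_i)$ with $i\in S$ commute, so Eq. (3) holds for them as an operator inequality. Averaging and using Eqs. (4) and (5), we find on $\mathcal H_S$
$$1-\mathbb E\,E_{\tilde H}\ge\frac g6-\frac{w\eta}2-\frac{w^2\eta}4\ge\frac g{12}.$$
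Since $usu^\dagger=e^{i\alpha\tilde H}$, every traceless $A$ satisfies

$$\mathbb E\|A-\operatorname{Ad}_{usu^\dagger}A\|^2=2\langle A,(1-\mathbb E\,E_{\tilde H})A\rangle\ge\frac g6\|A\|^2.\tag{6}$$

Finally, let $\varepsilon=\langle A,(1-\mathcal E)A\rangle$. Then $\mathbb E\|A-\operatorname{Ad}_sA\|^2=2\varepsilon$. Also $\mathbb E\|A-\operatorname{Ad}_uA\|^2\le2L\varepsilon$, because $1-\mathcal E^L\le L(1-\mathcal E)$. The triangle inequality gives
$$\|A-\operatorname{Ad}_{usu^\dagger}A\|\le2\|A-\operatorname{Ad}_uA\|+\|A-\operatorname{Ad}_sA\|.$$
By Minkowski's inequality, the left side of Eq. (6) is at most $2\varepsilon(2\sqrt L+1)^2\le18L\varepsilon$. Hence $\varepsilon\ge g\|A\|^2/(108L)$. The claim follows from $L\le2g^{-1}\ln(12n^2/g)$. ∎

### 2. Generalization from Noisy Product States

We next verify the four-qubit hypothesis for random fields. We use the following standard consequence of resolution of singularities [12]. If $f\ge0$ is real-analytic and not identically zero on a product of two-spheres, then $\mathbb Ef^{-a}<\infty$ for some $a>0$ under the uniform measure.

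**Lemma B.2.** *With probability at least $1-\delta$, the hypothesis of Lemma B.1 holds with $g=c(\delta/n)^{K/M}$ in case (a) of Theorem 1, and with $g=1/6$ in case (b).*

*Proof.* There are at most $n^4$ relevant sets $S$. We fix one and bound its failure probability by $\delta/n^4$. Note that $\dim\mathcal H_S\le81$.

(a) Consider $f=\det(J_{H_1}^2+J_{H_2}^2)$ on $\mathcal H_S$, which is a polynomial in $2|S|$ unit vectors. To see that $f\not\equiv0$, take
$$H_1=\sum_{i\in S}Z_i,\qquad H_2=\sum_{i\in S}(c_iZ_i+s_iX_i),$$
with distinct $c_i\in(0,1)$ and $s_i=\sqrt{1-c_i^2}$.

An operator commuting with both fields commutes with $e^{i\pi H_1/2}\propto\prod_iZ_i$. It therefore commutes with $\sum_ic_iZ_i$ and $\sum_is_iX_i$ separately. Taking repeated commutators, it commutes with $\sum_ic_i^{2k}s_iX_i$ for all $k\ge0$. By the Vandermonde determinant it commutes with every $X_i$, and so also with $Y_i\propto[H_1,X_i]$. No nonzero element of $\mathcal H_S$ does this, so $f\ne0$ at this point.

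Let $\mu$ be the least eigenvalue of $2-E_{H_1}-E_{H_2}$ on $\mathcal H_S$. There we have $J_H^2\le16(1-E_H)$, which gives $\mu\ge f/(16\cdot32^{80})$. Markov's inequality now yields universal constants $K_0,a>0$ with $\Pr[\mu\le\epsilon]\le K_0\epsilon^a$.

Split the fields into $p=\lfloor M/2\rfloor\ge M/3$ independent pairs, and define $\epsilon$ by $4K_0\epsilon^a=(\delta/n^4)^{2/p}$. The probability that at least half the pairs have $\mu\le\epsilon$ is at most $2^p(K_0\epsilon^a)^{p/2}=\delta/n^4$. Otherwise $1-\mathcal E\ge p\epsilon/(2M)\ge\epsilon/6$ on $\mathcal H_S$, as required.

(b) Fix $i\in S$. Replacing $v_i$ by $-v_i$ preserves the distribution of $H$ and turns $J_H$ into $J_H-2t_i$. We have
$$\mathbf 1[J_H\neq0]+\mathbf 1[J_H-2t_i\ne0]\ge t_i^2,\qquad\mathbb E\,t_i^2=\tfrac23 .$$
Thus $\mathbb E(1-E_H)\ge1/3$ on $\mathcal H_S$. By Hoeffding's inequality applied to each matrix entry, $\mathcal E$ is within $1/6$ of its mean in operator norm, except with probability $Ke^{-cM}$. ∎

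It remains to connect the projections $E_H$ to the training states.

**Lemma B.3.** *Let $\rho_\pm$ be as in Eq. (2) and let $H=\sum_iv_i\cdot\sigma_i$. Then*
$$\tfrac12\big(q_{\rho_+}(A)+q_{\rho_-}(A)\big)\ge\frac{\|A-E_HA\|^2}{4n}\quad\text{if }\lambda=n^{-1/2},$$
$$q_{\rho_+}(A)\ge\frac{\|A-E_HA\|^2}{8n^2}\quad\text{if }\lambda=1/n.$$

*Proof.* Write $\lambda=\tanh\beta$, so that $\rho_\pm=e^{\pm\beta H}/(d\cosh^n\beta)$. In an eigenbasis of $H$ with eigenvalues $h_x$,
$$q_{\rho_\pm}(A)=\frac{2}{d\cosh^n\beta}\sum_{x,y}|A_{xy}|^2\,e^{\pm\beta(h_x+h_y)/2}\sinh^2\frac{\beta(h_x-h_y)}4 .$$
The two exponentials average to at least one. Distinct eigenvalues differ by at least $2$, and $2\sinh^2(\beta/2)\ge\lambda^2/2$. For $\lambda=n^{-1/2}$ we also have $\cosh^{-n}\beta=(1-1/n)^{n/2}\ge1/2$. This proves the first bound.

For $\lambda=1/n$, all eigenvalues of $\rho_+$ are at least $(1-1/n)^n/d\ge1/(4d)$. The square roots of distinct eigenvalues have ratio at least $e^\beta\ge1+\lambda$. Their squared difference is therefore at least $\lambda^2/(4d)$, which proves the second bound. ∎

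*Proof of Theorem 1.* Lemma B.3 gives $q_{\mathcal D}(A)\ge\langle A,(1-\mathcal E)A\rangle/(4n)$, with $8n^2$ replacing $4n$ in the variant without flipped partners. By Lemma B.1, $1-\mathcal E\ge cg^3/\log n$ on traceless operators. Insert the value of $g$ from Lemma B.2 and apply Lemma A.1. ∎

*Proof of Corollary 1.* Write a training state as $\rho\propto e^{\beta H}$ and put $\sigma=W\rho W^\dagger$. Since $\sigma$ and $\rho$ have equal entropy, the excess local loss of this state is
$$\frac{\operatorname{Tr}[H(\rho-\sigma)]}{2n}=\frac{D(\sigma\|\rho)}{2n\beta}\ge\frac{q_\rho(W)}{n\beta}.$$
Here we used the standard bound $D(\sigma\|\rho)\ge-2\ln\operatorname{Tr}[\sqrt\sigma\sqrt\rho]$ on the relative entropy. We have $\beta\le2/\sqrt n$, and Lemma A.1 gives $q_{\mathcal D}(W)\ge C_{\rm HST}/(2\kappa)$. Averaging over $\mathcal D$ and applying Eq. (1) completes the proof. ∎

### 3. Limits of Product-State Training

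By Lemma A.1, it suffices to bound $\gamma$ from above. Let $r_{ij}$ be the Bloch vector of qubit $i$ in $\rho_j$.

In parts (a) and (b), we measure qubits in independent, uniformly random Pauli bases. We record each outcome as a vector $y_i\in\{\pm e_1,\pm e_2,\pm e_3\}$. For a qubit with Bloch vector $r$, the outcome $\pm e_a$ has probability $(1\pm r_a)/6$, so the mean outcome is $r/3$.

*Proof of Theorem 2(a).* We may assume $N^3\ln n\le n/5000$. Otherwise $n^{1+2/(3N)}/(N^3\ln n)$ is bounded by a constant, and $\kappa\ge1/2$ suffices. Set
$$m=\Big\lfloor\frac n{2N}\Big\rfloor,\qquad\Delta^2=\frac{288\ln n}{m-2}\le\frac{1152N\ln n}{n},$$
so that $N\Delta\le1/2$.

First we sort the states into two classes. Start with $S=\{1,\dots,n\}$, $\theta=0$, and all states labelled *cold*. While some cold state $j$ has fewer than $m$ qubits $i\in S$ with $|r_{ij}|>\theta+\Delta$, delete those qubits from $S$, relabel $j$ as *hot*, and increase $\theta$ by $\Delta$. This stops after at most $N$ rounds, with the following outcome:

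- $|S|\ge n/2$ and $\theta\le N\Delta$.
- Every hot state has $|r_{ij}|\le\theta$ for all $i\in S$.
- Every cold state has $|r_{ij}|>\theta+\Delta$ for at least $m$ qubits $i\in S$.

Next we find two qubits that the hot states barely distinguish. Let $p$ be the largest integer with $p^{3N}<|S|$, so $p\ge|S|^{1/(3N)}/2$. Divide each coordinate range $[-\theta,\theta]$ into $p$ equal parts. By the pigeonhole principle, there are distinct $k,l\in S$ with
$$|r_{kj}-r_{lj}|^2\le12\theta^2/p^2\le96\,\theta^2n^{-2/(3N)}\quad\text{for all hot }j.$$
The corresponding marginals $\omega,\omega'$ of a hot state have eigenvalues at least $1/4$. On such matrices the square root is $1$-Lipschitz in Frobenius norm. Therefore

$$q_{\rho_j}({\rm SWAP}_{kl})=1-\big(\operatorname{Tr}\sqrt\omega\sqrt{\omega'}\big)^2\le\|\sqrt\omega-\sqrt{\omega'}\|_F^2\le\tfrac12|r_{kj}-r_{lj}|^2.\tag{7}$$

Now we construct a test that rejects the cold states. For each cold $j$, choose a set $S_j\subseteq S\setminus\{k,l\}$ of $m-2$ qubits with $|r_{ij}|>\theta+\Delta$, and put
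$$z_j=\frac3{m-2}\sum_{i\in S_j}\frac{y_i\cdot r_{ij}}{|r_{ij}|}.$$
The mean of $z_j$ exceeds $\theta+\Delta$ in $\rho_j$. It is at most $\theta$ in every hot state and in $\mathbb 1/d$. By Hoeffding's inequality, a one-sided deviation of $\Delta/2$ has probability at most $e^{-(m-2)\Delta^2/72}=n^{-4}$.

Let $B$ be the POVM element of the event that $z_j\le\theta+\Delta/2$ for all cold $j$. Then $\operatorname{Tr}[\rho B]\le n^{-3}$ for cold states, while $\operatorname{Tr}[\rho(\mathbb 1-B)]\le n^{-3}$ for hot states and for $\mathbb 1/d$.

Take $A=B\otimes G$ with $G={\rm SWAP}_{kl}-\frac12\mathbb 1$. This is traceless, and $\|A\|^2\ge\frac34(1-n^{-3})^2\ge\frac12$. Note that $G^2\le\frac94$. For cold states, $q_\rho(A)\le\operatorname{Tr}[\rho A^2]\le\frac94n^{-3}$. For hot states, writing $A=G-(\mathbb 1-B)\otimes G$ and using Eq. (7) gives
$$q_\rho(A)\le96\,\theta^2n^{-2/(3N)}+\tfrac92n^{-3}.$$
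Since $\theta^2\le1152N^3\ln n/n$, we obtain $\gamma\le KN^3\ln n\cdot n^{-1-2/(3N)}$. ∎

*Proof of Theorem 2(b).* Put $\eta=6\ln(4N)/n$. We show that $\gamma\le4\sqrt\eta$, which implies the claim. We may assume $\eta\le1$.

Let $\rho_0=\mathbb 1/d$. Let $\xi$ equal $0$ with probability $1/2$, and otherwise be uniform on $\{1,\dots,N\}$. Measure all qubits of $\rho_\xi$. The entropy of $\xi$ is $\frac12\ln(4N)$, so by the chain rule some qubit $k$ satisfies
$$I(\xi;y_k\mid y_{<k})\le\frac{\ln(4N)}{2n}.$$
Let $\hat r=\mathbb E[r_{k\xi}\mid y_{<k}]$. The outcomes are independent given $\xi$. Pinsker's inequality in each of the three bases therefore bounds this mutual information below by $\mathbb E|r_{k\xi}-\hat r|^2/6$. Writing $\mathbb E_j$ for the expectation in $\rho_j$, we get

$$\mathbb E_0|\hat r|^2+\frac1N\sum_{j=1}^N\mathbb E_j|r_{kj}-\hat r|^2\le\eta.\tag{8}$$

Let $\theta=2\eta^{1/4}$ and $\phi(r)=\max\{0,1-|r|/\theta\}$. Let $\{M_y\}$ be the POVM on the first $k-1$ qubits, and define
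$$B=\sum_y\phi(\hat r(y))M_y,\qquad A=B\otimes Z_k.$$
Then $A$ is traceless, and Eq. (8) gives $\|A\|\ge\mathbb E_0\phi(\hat r)\ge1-\sqrt\eta/\theta\ge1/2$.

With $\phi_j=\phi(r_{kj})$, split $A=\phi_jZ_k+(B-\phi_j)\otimes Z_k$. A single-qubit calculation gives
$$q_{\rho_j}(Z_k)\le1-\sqrt{1-|r_{kj}|^2}\le|r_{kj}|^2,$$
and we have $\phi_j|r_{kj}|\le\theta/4$. Kadison's inequality gives
$$\operatorname{Tr}[\rho_j(B-\phi_j)^2]\le\mathbb E_j(\phi(\hat r)-\phi_j)^2\le\mathbb E_j|\hat r-r_{kj}|^2/\theta^2.$$
Hence $q_{\mathcal D}(A)\le\theta^2/8+2\eta/\theta^2=\sqrt\eta$. ∎

*Proof of Theorem 2(c).* Let $\mu$ be the least eigenvalue of $\bar\rho=\frac1N\sum_j\rho_j$, with eigenvector $|\varphi\rangle$. The operator $|\varphi\rangle\langle\varphi|$ has $q_{\mathcal D}\le\mu$, and its traceless part has squared norm at least $1/(2d)$. Thus $\gamma\le2d\mu$.

A qubit state $\omega$ with Bloch vector $r$ has $(\operatorname{Tr}\sqrt\omega)^2=1+\sqrt{1-|r|^2}\le2e^{-|r|^2/4}$. By subadditivity of $\operatorname{Tr}\sqrt{\,\cdot\,}$ on positive matrices,
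$$d\sqrt\mu\le\operatorname{Tr}\sqrt{\bar\rho}\le N^{-1/2}\sum_j\operatorname{Tr}\sqrt{\rho_j}\le\sqrt{Nd}\,e^{-n\lambda^2/8}.$$
Therefore $\gamma\le2Ne^{-n\lambda^2/4}$. ∎

### 4. Generalization from Classically Correlated States

Let $m=n-b$. Give each $x\in\{0,1\}^n$ the $2b$-bit label $(x_1,\dots,x_b,Q_1(x),\dots,Q_b(x))$, where
$$Q_r(x)=x_{m+r}+\sum_{i=1}^{m-r}x_ix_{i+r}\pmod2 .$$
Each label $\ell$ is carried by exactly $d/4^b$ strings, since the last $b$ bits set the values $Q_r$ freely.

Let $P_{Z,\ell}$ project onto the computational basis states with label $\ell$. Define $P_{X,\ell}$ and $P_{Y,\ell}$ by applying to every qubit, once and twice respectively, a Clifford gate that cycles $Z\to X\to Y$. Let $E_a(A)=\sum_\ell P_{a,\ell}AP_{a,\ell}$, and put $t=2^{-b}$.

**Lemma B.4.** *For traceless $A$, and with the sum running over $k\in\{2,3\}$ of the three bases,*
$$\sum_a\|E_aA\|^2\le\Lambda^2\|A\|^2,\qquad\Lambda=\sqrt{1-t}+\sqrt{(k-1)t}.$$

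*Proof.* The *leading letter* of a non-identity Pauli string is its first non-identity factor. On traceless operators, let $\Pi_a$ project onto the strings with leading letter $a$, and let $\Pi_a'=1-\Pi_a$. We first show that $\|E_a\Pi'_a\|_{\rm op}^2\le t$. By symmetry, take $a=Z$.

The projection $E_Z$ averages conjugation over the group generated by $Z_1,\dots,Z_b$ and
$$G_r=Z_{m+r}\prod_{i=1}^{m-r}{\rm CZ}_{i,i+r},\qquad r=1,\dots,b.$$
Consider a string with leading letter $X$ or $Y$ at site $i$. If $i\le b$, it anticommutes with $Z_i$. If $i=m+r$, it anticommutes with $G_r$. In both cases $E_Z$ annihilates it.

If $b<i\le m$, conjugate the string by $G_I=\prod_{r\in I}G_r$ with $I\ne\emptyset$. The result has leading letter $Z$, at site $i-\max I$. So for any $A'$ in the span of these remaining strings,
$$\|E_ZA'\|^2\le2^{-b}\sum_{I\subseteq\{1,\dots,b\}}\langle A',G_IA'G_I\rangle=t\|A'\|^2 .$$

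It follows that every traceless unit vector $A_0$ in the range of $E_a$ has $\|\Pi_a'A_0\|^2\le t$. Put $\alpha=\sqrt{1-t}$ and $\beta=\sqrt{t/(k-1)}\le\alpha$. Choosing $A_0\propto E_aA$ and applying Cauchy–Schwarz gives
$$\|E_aA\|^2=|\langle A_0,A\rangle|^2\le\Big(\frac{1-t}\alpha+\frac t\beta\Big)\big(\alpha\|\Pi_aA\|^2+\beta\|\Pi'_aA\|^2\big).$$
The first factor equals $\Lambda$. The projections $\Pi_a$ are mutually orthogonal, so the second factors sum to at most $(\alpha+(k-1)\beta)\|A\|^2=\Lambda\|A\|^2$. ∎

*Proof of Theorem 3.* Let $\mathcal D$ consist of the $3\cdot4^b$ states $4^bP_{a,\ell}/d$. Then
$$q_{\mathcal D}(A)=\tfrac13\sum_a\|A-E_aA\|^2 .$$
Lemma B.4 with $k=3$ and Lemma A.1 give the stated bound. For $b=1$ it reads $1/\kappa\ge(3-2\sqrt2)/6>1/35$.

For two states, take $b=2$, number the labels $0,\dots,15$, and set
$$\rho_a=\frac2{155\,d}\sum_\ell\ell^2P_{a,\ell},\qquad a\in\{X,Z\}.$$
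Distinct eigenvalues of $\sqrt{\rho_a}$ differ by at least $\sqrt{2/(155d)}$, so $q_{\rho_a}(A)\ge\|A-E_aA\|^2/155$. Lemma B.4 with $k=2$ gives $\gamma\ge(2-\sqrt3)/620>1/2400$.

Finally, let $\mathcal D$ be any separable training set, and decompose its states into pure product states. Let $W=e^{i\epsilon\sigma^a}$ act on the first qubit, so that $C_{\rm HST}=\sin^2\epsilon$. A pure product state whose first Bloch vector is $v$ has infidelity $(1-v_a^2)\sin^2\epsilon$, and $1-v_a^2$ averages to $2/3$ over the three axes. By joint concavity of $\sqrt F$, some axis has $C_{\mathcal D}\le\frac23\epsilon^2+O(\epsilon^4)$. Letting $\epsilon\to0$ gives $\kappa\ge3/2$. ∎
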